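# Fair Plays: A Short Proof of the Belief-Support Theorems for Revealing POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a partially observable Markov decision process (POMDP) has a strategy satisfying a parity objective with probability 1 is undecidable. Belly, Fijalkow, Gimbert, Horn, Pérez, and Vandenhove proved that the problem reduces to the finite belief-support MDP, and is EXPTIME-complete, in two cases: weakly revealing POMDPs with priorities in $\{0,1,2\}$, and strongly revealing POMDPs with arbitrary priorities. We give a short proof of both results. A counting argument shows that, in any POMDP and under any strategy, the finite paths recurring in almost every play describe a closed part of the belief-support MDP. One such play supplies the strategies needed for both completeness proofs and for the lower bound.

## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent who controls a finite random system and learns about its state only through signals. A basic verification question is whether the agent can satisfy a parity objective with probability 1. This is undecidable, even for CoBüchi objectives (Baier, Bertrand, and Größer 2008; Chatterjee, Chmelík, and Tracol 2016).

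Belly et al. (2025) recovered decidability by assuming that the agent keeps rediscovering the exact state. Their algorithm remembers only the set of currently possible states, and solves the resulting *belief-support MDP*. Their main result is that this algorithm is correct, and the problem EXPTIME-complete, for *weakly revealing* POMDPs with priorities in $\{0,1,2\}$ and for *strongly revealing* POMDPs with any priorities.

The difficult direction is completeness. A winning strategy in the POMDP may use infinite memory to take smaller and smaller risks, and belief supports do not record the size of a risk. The existing proof transfers strategies between the two models. It then uses deterministic games and the sufficiency of pure strategies to bound unavoidable risks from below, uniformly over all strategies.

**Our approach** is to read the new strategy off **a single play**. Call two finite paths *twins* if they start in the same state and look the same to the agent up to and including its last action. No strategy can alter the odds between twins. So, almost surely, whenever a path recurs in the play, all its twins recur too. The subset construction, applied to the recurrent paths, then tells the agent how to remain *surely* among the states that this play visits infinitely often.

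**Our contributions.**

- We prove the fairness property above for all POMDPs, by computing one expectation (Lemma 2).
- We derive the two theorems of Belly et al., with the same hypotheses, the same algorithm, and the matching lower bound (Theorems 1 and 2).
- The fairness property replaces their two strategy-transfer lemmas, their two quantitative reachability lemmas, their corollary on safety objectives of value 1, and their use of the pure-strategy theorem for POMDPs.

We import two textbook facts on finite Markov chains and MDPs and, as Belly et al. do, the hardness of almost-sure safety. We do not revisit their undecidability results or the problem of recognizing weakly revealing POMDPs.

**Outline.** Section 2 fixes notation, and Section 3 develops the tool. Sections 4 and 5 apply it to the two classes. Sections 6 and 7 discuss earlier work and a further question. The proofs of soundness and hardness, which are closer to the original ones, are in the appendices.

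## 2 Preliminaries

### 2.1 POMDPs

Write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$. A *POMDP* $\mathcal P=(Q,A,S,\delta,q_0)$ has finite sets of states, actions, and signals, a transition function $\delta\colon Q\times A\to\mathcal D(S\times Q)$, and an initial state.

A *path* of length $|\rho|=k\ge0$ is a sequence $\rho=r_0a_1s_1r_1\dots a_ks_kr_k$ whose weight
$$\delta(\rho)=\prod_{i=1}^k\delta(r_{i-1},a_i)(s_i,r_i)$$
is positive. Its *observation* is the word $a_1s_1\dots a_ks_k$. A *history* is a path from $q_0$, and a *play* is an infinite path $\pi=q_0a_1s_1q_1\dots$ from $q_0$. If a history $h$ ends where $\rho$ starts, $h\rho$ denotes their concatenation.

A path of length $k$ *occurs at time $t$* if it equals $q_ta_{t+1}\dots q_{t+k}$. It *recurs* in $\pi$ if it occurs at infinitely many times. The set of states that recur in $\pi$ is $\mathrm{Inf}(\pi)$.

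**Strategies.** A *strategy* is a map $\sigma\colon(AS)^*\to\mathcal D(A)$. It defines a probability measure on plays, under which a history $h$ with observation $a_1s_1\dots a_ks_k$ is a prefix of the play with probability
$$\mathbb P_\sigma(h)=\delta(h)\prod_{i=1}^k\sigma(a_1s_1\dots a_{i-1}s_{i-1})(a_i).\tag{1}$$
The factor contributed by $\sigma$ depends neither on the states of $h$ nor on its last signal.

**Objectives.** Given priorities $p\colon Q\to\mathbb N$, a play $\pi$ satisfies $\mathrm{Parity}(p)$ if $\max p(\mathrm{Inf}(\pi))$ is even. The objective is *CoBüchi* if all priorities are in $\{0,1\}$. A strategy is *almost sure* if the objective has probability 1 under it. An *MDP* is a POMDP in which the signal is always the new state.

### 2.2 Belief supports

For $b\subseteq Q$ and $w\in(AS)^*$, let $b\cdot w$ be the set of last states of the paths that start in $b$ and have observation $w$. Then $(b\cdot w)\cdot w'=b\cdot ww'$. A *support* is a non-empty subset of $Q$. The *belief support* of a play at time $t$ is
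$$b_t=\{q_0\}\cdot a_1s_1\dots a_ts_t.$$
The agent can compute $b_t$, and $q_t\in b_t$ always holds.

### 2.3 Standard facts

A *bottom component* of a finite directed graph is a strongly connected component that no edge leaves.

- **(F1)** In a finite Markov chain, the states visited infinitely often almost surely form a bottom component (Baier and Katoen 2008, Theorem 10.27). In particular, each reachable bottom component arises in this way with positive probability.
- **(F2)** In a finite MDP with a parity objective, the existence of an almost-sure strategy is decidable in polynomial time. If there is one, there is one that is pure and memoryless, that is, a map from states to actions (Baier and Katoen 2008, Section 10.6; Chatterjee and Henzinger 2012).
- **(F3)** Given a POMDP and a set $F$ of states, deciding whether some strategy almost surely never visits $F$ is EXPTIME-hard (Chatterjee, Doyen, and Henzinger 2010; see also Chatterjee, Chmelík, and Tracol 2016).

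## 3 The belief-support MDP

The *belief-support MDP* $\mathcal P_B$ has the supports as states and starts in $\{q_0\}$. From $b$, action $a$ leads to one of the non-empty sets $b\cdot as$, $s\in S$, chosen uniformly. The priority of $b$ is $p_B(b)=\max p(b)$. We call $b$ *winning* if $\mathcal P_B$ has an almost-sure strategy for $\mathrm{Parity}(p_B)$ from $b$. This section makes no revealing assumption.

A *sub-MDP* of $\mathcal P_B$ is a non-empty set $U$ of support–action pairs such that
$$(b,a)\in U\ \text{ and }\ b\cdot as\ne\emptyset\quad\Longrightarrow\quad(b\cdot as,a')\in U\ \text{ for some }a'.$$
Its *vertices* are the supports appearing in it, and its *edges* are the moves $b\to b\cdot as$ above. It is an *end component* if this graph is strongly connected.

Choosing uniformly among the actions that $U$ allows turns this graph into a Markov chain. Hence (F1) gives:

- **(W)** If $U$ is an end component whose largest priority is even, or a sub-MDP whose priorities are all 0, then every vertex of $U$ is winning.

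### 3.1 From paths to sub-MDPs

**Definition 1.** Two paths of the same positive length are *twins* if they have the same first state and their observations agree except possibly in the last signal. A non-empty set $L$ of paths is *saturated* if it is closed under prefixes and twins, and each of its paths has a one-step extension in $L$.

For such a set, define
$$U_L=\{(\{q\}\cdot w,\ a)\mid L\text{ contains a path from }q\text{ with observation in }waS\}.$$

**Lemma 1.** *If $L$ is saturated, then $U_L$ is a sub-MDP, and:*

1. *every state belonging to a vertex of $U_L$ lies on a path of $L$;*
2. *for each path $q\in L$ of length zero, $\{q\}$ is a vertex, and every vertex is reachable from one of these singletons.*

*Proof.* Let $(b,a)\in U_L$, with $b=\{q\}\cdot w$ as in the definition. By closure under twins, $L$ contains *every* path from $q$ with observation in $waS$.

If $b\cdot as\neq\emptyset$, one of these paths has observation $was$. Its one-step extension in $L$ gives a pair $(b\cdot as,a')\in U_L$. So $U_L$ is a sub-MDP.

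If $r\in b$, one of these paths visits $r$: go from $q$ to $r$ with observation $w$, then take any $a$-transition. This proves item 1.

For item 2, extending $q\in L$ by one step shows that $\{q\}$ is a vertex. The prefixes of a path witnessing $(\{q\}\cdot w,a)\in U_L$ give a walk in $U_L$ from $\{q\}$ to $\{q\}\cdot w$. ∎

By (1), the histories of positive probability under a strategy $\sigma$ form a saturated set. We write $U_\sigma$ for its sub-MDP. It consists of the pairs that equal $(b_t,a_{t+1})$ with positive probability for some $t$, and it has $\{q_0\}$ as a vertex.

### 3.2 Fair plays

**Definition 2.** A play is *fair* if, whenever a path recurs in it, so do all its twins.

**Lemma 2.** *In every POMDP and under every strategy $\sigma$, almost every play is fair.*

*Proof.* Fix twins $\rho,\rho'$ of length $k$ starting in $q$, and a time $n$. Let $Z$ be the event that $\rho$ recurs while $\rho'$ occurs at no time $\ge n$. There are countably many triples $(\rho,\rho',n)$, so it suffices to show that $\mathbb P_\sigma(Z)=0$.

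Let $H$ be the set of histories of length at least $n$ that end in $q$ and contain no occurrence of $\rho'$ at a time $\ge n$. A play has at most $k$ prefixes $h\rho'$ with $h\in H$. Indeed, if $t$ is the first time $\ge n$ at which $\rho'$ occurs in the play, then $t\le|h|<t+k$. By (1),
$$\sum_{h\in H}\mathbb P_\sigma(h\rho)=\frac{\delta(\rho)}{\delta(\rho')}\sum_{h\in H}\mathbb P_\sigma(h\rho')\le\frac{\delta(\rho)}{\delta(\rho')}\,k<\infty.$$
The left-hand side is the expected number of prefixes $h\rho$ with $h\in H$. Every play in $Z$ has infinitely many such prefixes, so $\mathbb P_\sigma(Z)=0$. ∎

The paths that recur in a fair play $\pi$ form a saturated set. Closure under prefixes is clear, closure under twins is fairness, and one-step extensions exist by the pigeonhole principle. We write $U_\pi$ for the resulting sub-MDP. Lemma 1 gives:
$$\text{every vertex of }U_\pi\text{ is a subset of }\mathrm{Inf}(\pi),\text{ and }\{q\}\text{ is a vertex for every }q\in\mathrm{Inf}(\pi).\tag{2}$$
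In particular, the largest priority in $U_\pi$ is exactly $\max p(\mathrm{Inf}(\pi))$.

**Example 1.** The vertices of $U_\pi$ need not be the belief supports seen along $\pi$. The opening example of Belly et al. has one action and one signal. State $q_0$ either stays put or moves to an absorbing state $r$, each with probability $\frac12$. The belief support is $\{q_0,r\}$ from time 1 on. However, every fair play reaches $r$, and the only vertex of $U_\pi$ is $\{r\}$.

## 4 Weakly revealing POMDPs

**Definition 3** (Belly et al. 2025). A POMDP is *weakly revealing* if, under every strategy, $b_t$ is almost surely a singleton for infinitely many $t$.

### 4.1 Soundness of the belief-support MDP

**Proposition 1.** *Let $\mathcal P$ be weakly revealing, with arbitrary priorities. If $\tau$ is a pure memoryless almost-sure strategy in $\mathcal P_B$, then playing $\tau(b_t)$ at each time $t$ is almost sure in $\mathcal P$.*

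Under this strategy, the pairs $(q_t,b_t)$ form a finite Markov chain. Each reachable bottom component contains a singleton support, and therefore visits every state of each of its supports. The proof is in Appendix A.

### 4.2 Decidability for priorities 0, 1, and 2

The next lemma shows that any failure of completeness is witnessed by one fair play.

**Lemma 3.** *Let $\mathcal P$ be weakly revealing, with arbitrary priorities. Suppose that $\mathcal P$ has an almost-sure strategy $\sigma$ but that $\{q_0\}$ is not winning. Then there are an end component $C$ with no winning vertex, a fair play $\pi$ satisfying $\mathrm{Parity}(p)$, and a state $q\in\mathrm{Inf}(\pi)$, such that $\{q\}$ and all but finitely many of the belief supports $b_t$ of $\pi$ are vertices of $C$.*

*Proof.* Suppose that every bottom component of $U_\sigma$ has a winning vertex. By (F1), playing uniformly in $U_\sigma$ from $\{q_0\}$ reaches a winning vertex almost surely in $\mathcal P_B$. Switching there to an almost-sure strategy shows that $\{q_0\}$ is winning, contrary to the hypothesis.

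So some bottom component has no winning vertex. With the actions that $U_\sigma$ allows, it is an end component $C$. In $\mathcal P$ under $\sigma$, the sequence $(b_t)$ almost surely follows edges of $U_\sigma$, and it visits each vertex with positive probability. Hence, with positive probability, it eventually stays in $C$.

Almost every play is fair, satisfies $\mathrm{Parity}(p)$, and has a singleton belief support infinitely often. Take a play $\pi$ with these three properties whose belief supports eventually stay in $C$, and take $q$ such that $b_t=\{q\}$ infinitely often. ∎

**Proposition 2.** *Let $\mathcal P$ be weakly revealing, with priorities in $\{0,1,2\}$. If $\mathcal P$ has an almost-sure strategy, then so does $\mathcal P_B$.*

*Proof.* Otherwise, take $C,\pi,q$ from Lemma 3. The number $\max p(\mathrm{Inf}(\pi))$ is 0 or 2.

- If it is 0, then by (2), $U_\pi$ has only priority 0 and has $\{q\}$ as a vertex.
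- If it is 2, then $p_B(b_t)=2$ infinitely often, so the largest priority in $C$ is 2.

In both cases (W) shows that the vertex $\{q\}$ of $C$ is winning, a contradiction. ∎

**Theorem 1** (Belly et al. 2025). *A weakly revealing POMDP with priorities in $\{0,1,2\}$ has an almost-sure strategy if and only if its belief-support MDP has one. The strategy can then be chosen pure and dependent only on the current belief support. Deciding its existence for such POMDPs is EXPTIME-complete.*

*Proof.* The first two claims follow from Propositions 1 and 2 and (F2). The MDP $\mathcal P_B$ can be built in exponential time, so (F2) gives the upper bound. The lower bound follows from Proposition 4 below, whose instances are weakly revealing. ∎

## 5 Strongly revealing POMDPs

**Definition 4** (Belly et al. 2025). A POMDP is *strongly revealing* if, whenever $\delta(q,a)(s,q')>0$, there is a signal $s'$ such that $\delta(q,a)(s',q')>0$ and $Q\cdot as'=\{q'\}$.

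Here the state that $s'$ identifies may depend on the action. Our lower bound does not use this freedom.

After any history and action in such a POMDP, the next belief support is a singleton with probability at least the smallest positive value of $\delta$. Strongly revealing POMDPs are therefore weakly revealing. Moreover, in every sub-MDP $U$,
$$(b,a)\in U,\quad q\in b,\quad\delta(q,a)(s,q')>0\quad\Longrightarrow\quad b\to\{q'\}\text{ is an edge of }U,\tag{3}$$
because $q'\in b\cdot as'\subseteq Q\cdot as'=\{q'\}$.

### 5.1 Decidability for arbitrary priorities

**Proposition 3.** *Let $\mathcal P$ be strongly revealing, with arbitrary priorities. If $\mathcal P$ has an almost-sure strategy, then so does $\mathcal P_B$.*

*Proof.* Otherwise, take $C,\pi,q$ from Lemma 3. We check that $U_\pi$ is strongly connected.

Every vertex is reachable from a singleton by Lemma 1, and has an edge to a singleton by (3). It remains to connect the singleton vertices, which by (2) are the sets $\{r\}$ with $r\in\mathrm{Inf}(\pi)$. For all large $t$, the path $q_ta_{t+1}s_{t+1}q_{t+1}$ recurs in $\pi$. Thus $(\{q_t\},a_{t+1})\in U_\pi$, and $\{q_t\}\to\{q_{t+1}\}$ is an edge by (3). These edges form a walk that visits every singleton vertex infinitely often.

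So $U_\pi$ is an end component. By (2), it has $\{q\}$ as a vertex, and its largest priority is $\max p(\mathrm{Inf}(\pi))$, which is even. By (W), the vertex $\{q\}$ of $C$ is winning, a contradiction. ∎

For the lower bound we keep the reduction of Belly et al., which adds revelations and resets to a safety problem. Its difficult direction now follows from (2). The proof is in Appendix B.

**Proposition 4.** *Deciding whether a strongly revealing POMDP with a CoBüchi objective has an almost-sure strategy is EXPTIME-hard.*

**Theorem 2** (Belly et al. 2025). *A strongly revealing POMDP with any parity objective has an almost-sure strategy if and only if its belief-support MDP has one. The strategy can then be chosen pure and dependent only on the current belief support. Deciding its existence for such POMDPs is EXPTIME-complete.*

*Proof.* Propositions 1 and 3 and (F2) give the first two claims. Applying (F2) to $\mathcal P_B$ gives the upper bound, and Proposition 4 gives the lower bound. ∎

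## 6 Related works

The closest work is that of Belly et al. (2025), to whom the two classes, Theorems 1 and 2, and the statements of Propositions 1–4 are due. We also borrow three ideas from their proofs: treating priorities 0 and 2 separately, following a path of states by a revelation at every step, and the hardness construction. Our soundness proof recasts theirs on the standard product of states and supports. What we replace is the supporting theory, which rests on attractors in deterministic games and on the pure-strategy theorem of Chatterjee, Doyen, Gimbert, and Henzinger (2010). The revised version of their article, with Kniazev, retains that theory in its Section 3.

Asadi et al. (2025) build on Theorem 2 to solve the limit-sure and approximation problems for strongly revealing POMDPs. Their Lemmas 13 and 14 are close in content to (2) and to the proof of Proposition 3. They too argue through a uniform lower bound on the probability of leaving an end component. Asadi, Chatterjee, and Lurie (2026) study long-run averages in the same class. They adapt the same hardness construction, and they use downward closures of sets of supports, as we do in Appendix B.

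Replacing probability by fairness is a classical idea (Pnueli 1983; Baier and Kwiatkowska 1998). For paths of length one, Lemma 2 is the fact behind the end-component theorem of de Alfaro (1997). The cancellation of the strategy in (1) is also familiar, as the reason why beliefs do not depend on the strategy. The step we have not found in earlier work is to apply fairness to twins of all lengths and so obtain the sub-MDP $U_\pi$.

Playing all allowed actions uniformly, as in Lemma 3, is the usual technique for almost-sure reachability in POMDPs (Baier, Bertrand, and Größer 2008; Chatterjee, Doyen, and Henzinger 2010).

## 7 Perspectives

The construction of $U_\pi$ and property (2) hold in every POMDP. In the completeness proofs, revelations have only two roles. Weak revelations make the agent's belief support meet $U_\pi$, and strong revelations make $U_\pi$ strongly connected.

Some condition beyond weak revelations is needed for general parity objectives, since Belly et al. prove undecidability for weakly revealing POMDPs with priorities in $\{1,2,3\}$. It would be interesting to find other easily checked conditions that force $U_\pi$ to be strongly connected.

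## A Additional details for Section 4: soundness

*Proof of Proposition 1.* Let $M$ be the Markov chain that $\tau$ induces on $\mathcal P_B$. When the agent plays $\tau(b_t)$ in $\mathcal P$, the pairs $(q_t,b_t)$ form a finite Markov chain $K$. From $(r,b)$, it draws $(s,r')$ according to $\delta(r,\tau(b))$ and moves to $(r',b\cdot\tau(b)s)$. Walks in $K$ project to walks in $M$.

Let $D$ be a reachable bottom component of $K$. It is entered with positive probability and never left. Since $\mathcal P$ is weakly revealing, $D$ contains a pair $(q,\{q\})$. Let $C$ be the set of supports reachable from $\{q\}$ in $M$. We claim that
$$D=\{(r,b)\mid b\in C,\ r\in b\}.$$
The inclusion $\subseteq$ follows by projection. Conversely, let $b=\{q\}\cdot w$, where $w$ lists the actions and signals of a walk in $M$, and let $r\in b$. By definition, $\mathcal P$ has a path from $q$ to $r$ with observation $w$. Pairing this path with the walk gives a walk in $K$ from $(q,\{q\})$ to $(r,b)$, so $(r,b)\in D$.

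Thus $C$ is the projection of $D$, so it is reachable and strongly connected in $M$. By its definition, no edge leaves it. Since $\tau$ is almost sure, (F1) shows that
$$\max_{b\in C}p_B(b)=\max_{(r,b)\in D}p(r)$$
is even. This holds for every reachable bottom component $D$, and (F1) applied to $K$ concludes the proof. ∎

## B Additional details for Section 5: the lower bound

*Proof of Proposition 4.* We reduce from (F3). Given $\mathcal P$ and $F\subseteq Q$, build $\mathcal P'$ by adding a fresh signal $\langle r\rangle$ for each state $r$. On each action, $\mathcal P'$ does one of the following, each with probability $\frac13$:

- it draws a transition as $\mathcal P$ does;
- it draws a transition as $\mathcal P$ does, but emits $\langle r\rangle$ instead of the drawn signal, where $r$ is the new state;
- it moves to $q_0$ and emits $\langle q_0\rangle$.

This takes polynomial time, and $\mathcal P'$ is strongly revealing. Give priority 1 to the states of $F$ and priority 0 to the others. For $s\in S$, the set $b\cdot as$ is the same in both POMDPs.

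Call a sub-MDP *safe* if $\{q_0\}$ is a vertex and no vertex meets $F$. An agent who plays only actions allowed by a safe sub-MDP keeps $b_t$ among its vertices, and so never visits $F$. We show that $\mathcal P'$ has an almost-sure strategy if and only if $F$ can be avoided almost surely in $\mathcal P$.

Suppose that $\mathcal P'$ has an almost-sure strategy. Resets almost surely occur infinitely often, so Lemma 2 gives a fair play $\pi$ with $q_0\in\mathrm{Inf}(\pi)\subseteq Q\setminus F$. By (2), $U_\pi$ is a safe sub-MDP of $\mathcal P'_B$. It is also one of $\mathcal P_B$, where the closure condition involves fewer signals. So $F$ can be avoided in $\mathcal P$.

Conversely, suppose that $\sigma$ almost surely avoids $F$ in $\mathcal P$. By Lemma 1, $U_\sigma$ is safe. Let
$$U=\{(c,a)\mid\emptyset\ne c\subseteq b\text{ for some }(b,a)\in U_\sigma\}.$$
For such $c$, $b$, and $a$, each successor of $c$ under $a$ in $\mathcal P'_B$ either is $\{q_0\}$ or is contained in $b\cdot as$ for some $s\in S$. In both cases it is contained in a vertex of $U_\sigma$. So $U$ is a safe sub-MDP of $\mathcal P'_B$, and playing in it satisfies the CoBüchi objective. ∎
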